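# Every $F_{\sigma\delta}$ Subset of $(0,\infty)$ Is the Set of Exact $l_1$ Penalty Parameters of a Convex Interval-Valued Optimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** A penalty parameter is called exact if a constrained interval-valued optimization problem and its $l_1$ penalized problem have the same LU-optimal solutions. For a solvable problem with a real-valued objective, the exact parameters form a half-line, if there are any. In this paper, all sets of exact parameters of solvable convex interval-valued problems are determined: they are the $F_{\sigma\delta}$ subsets of $(0,\infty)$. Under Slater's condition, they are the $F_{\sigma\delta}$ sets whose intersection with some half-line is a $G_\delta$ set. Each such set is realized with three variables, one constraint, $C^\infty$ data and a zero constraint multiplier at every LU-optimal solution. Thus, even with one linear constraint, the penalty can be exact precisely at the prime numbers. The half-line property is recovered if there are at most two variables, if the solution set is bounded, or if the objective is real analytic and the constraints are affine. For two convex interval-valued objectives, the sets that occur are the coanalytic ones.

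**Keywords** Interval-valued optimization problem · Absolute value penalty function method · Set of exact penalty parameters · LU-optimal solution · Borel hierarchy

**Mathematics Subject Classification** 90C25 · 90C29 · 90C30 · 54H05

## 1 Introduction

When the data of an extremum problem are known only up to lower and upper bounds, it is natural to let its objective function take intervals as values. Such intervals are commonly compared through both of their endpoints (see Ishibuchi and Tanaka [1]). The nondominated feasible points, studied by Wu [2], are called LU-optimal solutions.

The exact penalty method of Eremin [3] and Zangwill [4] removes the constraints of a problem by adding their total violation, multiplied by a parameter $c>0$, to the objective. For real-valued objectives, its theory is well developed (see, for example, Mangasarian [5], Di Pillo and Grippo [6], and Dolgopolik [7]). If such a problem has a solution and the penalized problem has the same solutions for one parameter, then this remains true for every larger parameter. Neither convexity nor compactness is needed (see Jiao et al. [8, Theorem 3.1]). For this reason, exactness is described by a single number, the threshold.

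Results for partially ordered objectives have been formulated in the same way. Huang and Yang [9] studied exact penalization of multiobjective problems by means of nonlinear Lagrangians. Ye [10] derived the equivalence of a multiobjective problem and its penalized problem from error bounds. Jayswal and Banerjee [11] applied the $l_1$ penalty to differentiable interval-valued problems. In the work closest to ours, Antczak [12] considered convex nondifferentiable interval-valued problems. He proved that a Karush-Kuhn-Tucker point solves the penalized problem once $c$ bounds its constraint multipliers, and he stated that the two solution sets coincide beyond a threshold [12, Corollary 3.2]. Later, Khatri and Prasad [13] treated weak solutions of problems with several interval-valued objectives. To the best of our knowledge, the possible shapes of the set of exact parameters have not been determined in any of these settings.

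In this paper, we find everything that convexity implies about this set. We first show that it is an $F_{\sigma\delta}$ set, and that under Slater's condition its intersection with some half-line is a $G_\delta$ set. We then prove the converse of both statements, using smooth problems in three variables. Under Slater's condition, these problems satisfy the hypotheses of [12]. Hence [12, Corollary 3.2] needs a further assumption, and under its present hypotheses no conclusion about the set of exact parameters stronger than ours can hold. Slater's condition together with a lower bound on the objective does give a threshold, but the set of exact parameters below it is still an arbitrary $F_{\sigma\delta}$ set.

Our examples have three variables and unbounded solution sets, and their objectives are smooth but not analytic. We prove that the first two features are necessary for exactness to be lost as $c$ grows, and that the third is necessary if the constraints are affine. Finally, we show that the $F_{\sigma\delta}$ bound is special to a single interval-valued objective. With two of them, the set of exact parameters need not be Borel.

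## 2 Preliminaries and the Set of Exact Penalty Parameters

For closed bounded intervals, $[a^L,a^U]\le_{LU}[b^L,b^U]$ means that $a^L\le b^L$ and $a^U\le b^U$. We write $<_{LU}$ if, in addition, the intervals are different. The symbol $*$ stands for either of the indices $L$ and $U$. We consider the problem
$$
(P)\qquad \min f(x)=[f^L(x),f^U(x)]\quad\text{s.t.}\quad x\in D=\{x\in\mathbb R^n: g_i(x)\le0,\ i\in I,\ h_j(x)=0,\ j\in J\},
$$
where $I$ and $J$ are finite, all functions are finite on $\mathbb R^n$, and $f^L\le f^U$ on $\mathbb R^n$. The problem is *convex* if $f^L$, $f^U$ and all $g_i$ are convex and all $h_j$ are affine. *Slater's condition* holds if some $x_0\in D$ satisfies $g_i(x_0)<0$ for all $i\in I$.

**Definition 2.1** [2] A point $\bar x\in D$ is *LU-optimal* if no $x\in D$ satisfies $f(x)<_{LU}f(\bar x)$. The set of such points is denoted by $\operatorname{Sol}(P)$, and $(P)$ is *solvable* if this set is nonempty.

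As in [12], $\bar x\in D$ is a *Karush-Kuhn-Tucker point* if
$$
0\in\lambda^L\partial f^L(\bar x)+\lambda^U\partial f^U(\bar x)+\sum_{i\in I}\mu_i\partial g_i(\bar x)+\sum_{j\in J}\vartheta_j\partial h_j(\bar x)
$$
for some multipliers with $\lambda^L,\lambda^U>0$, $\lambda^L+\lambda^U=1$, $\mu_i\ge0$ and $\mu_ig_i(\bar x)=0$.

Put $g_i^+=\max\{g_i,0\}$ and $p=\sum_{i\in I} g_i^++\sum_{j\in J}|h_j|$. For $c>0$, the penalized problem is
$$
(P_c)\qquad \min_{x\in\mathbb R^n}\ P_c(x)=[P_c^L(x),P_c^U(x)],\qquad P_c^*=f^*+cp .
$$

**Definition 2.2** The *set of exact penalty parameters* of $(P)$ is
$$E(P)=\{c>0:\operatorname{Sol}(P_c)=\operatorname{Sol}(P)\}.$$

A feasible point of $\operatorname{Sol}(P_c)$ belongs to $\operatorname{Sol}(P)$, because $P_c=f$ on $D$. Therefore
$$
E(P)=T(P)\setminus B(P),\tag{1}
$$
where
$$
T(P)=\{c>0:\operatorname{Sol}(P)\subset\operatorname{Sol}(P_c)\},\qquad B(P)=\{c>0:\operatorname{Sol}(P_c)\not\subset D\}.
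$$
Increasing $c$ leaves $P_c$ unchanged on $D$ and increases it elsewhere. Hence $T(P)$ is empty or a *half-line*, by which we mean a subinterval of $(0,\infty)$ that is unbounded above.

We use two standard results of convex analysis.

**Lemma 2.1** [14, Theorem 21.1] *Let $F_1,\dots,F_k:\mathbb R^n\to\mathbb R$ be convex. If no $y$ satisfies $F_i(y)<F_i(x)$ for all $i$, then $x$ minimizes some convex combination of $F_1,\dots,F_k$.*

**Lemma 2.2** [14, Theorems 8.4 and 8.6] *Every unbounded closed convex subset of $\mathbb R^n$ contains a ray. If a convex function $F:\mathbb R^n\to\mathbb R$ is bounded above on a ray with direction $d$, then $t\mapsto F(y+td)$ is nonincreasing for every $y$.*

An $F_\sigma$ set is a countable union of closed sets, and an $F_{\sigma\delta}$ set is a countable intersection of $F_\sigma$ sets. Their complements are the $G_\delta$ and the $G_{\delta\sigma}$ sets, respectively. In Euclidean space, the $F_\sigma$ sets are the $\sigma$-compact sets, so their projections are again $F_\sigma$. Projections of Borel sets are called *analytic*, and their complements *coanalytic*. Every analytic subset of $(0,1)$ is the projection of a $G_\delta$ subset of $(0,1)^2$, and some analytic subsets of $(0,1)$ are not Borel [15, Section 14.A].

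Finally, we fix the $C^\infty$ function given by $\theta(r)=re^{-1/r}$ for $r>0$ and $\theta(r)=0$ for $r\le0$. For $r>0$, we have $\theta'(r)=(1+1/r)e^{-1/r}>0$ and $\theta''(r)=r^{-3}e^{-1/r}$. Thus $\theta$ is convex, and
$$
0\le\theta'<1,\qquad \lim_{r\to\infty}\theta'(r)=1,\qquad \theta(r)\ge r-1. \tag{2}
$$

## 3 Characterization of the Sets of Exact Parameters for the $l_1$ Penalty Function Method

We begin with the restrictions on $E(P)$. The use of a Slater point in the following proof is classical for real-valued objectives (compare [4,5]). Part (c) is the direct extension of that argument to two endpoints.

**Theorem 3.1** *Let $(P)$ be convex.*

*(a) The set $E(P)$ is $F_{\sigma\delta}$.*

*(b) If Slater's condition holds, then $E(P)\cap(c_0,\infty)$ is $G_\delta$ for some $c_0>0$.*

*(c) If Slater's condition holds and $f^L$ is bounded below on $D$, then $E(P)$ contains a half-line.*

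*Proof* (a) By Lemma 2.1, $x\in\operatorname{Sol}(P_c)$ if and only if one of the following conditions holds:

- $x$ minimizes $\lambda P_c^L+(1-\lambda)P_c^U$ for some $\lambda\in(0,1)$;
- $x$ minimizes $P_c^U$ over $\operatorname{argmin}P_c^L$;
- $x$ minimizes $P_c^L$ over $\operatorname{argmin}P_c^U$.

Let $B_0$, $B_L$ and $B_U$ be the sets of $c>0$ for which some $x\notin D$ satisfies the first, second and third condition, respectively. Then $B(P)=B_0\cup B_L\cup B_U$.

The triples $(c,\lambda,x)$ satisfying the first condition with $x\notin D$ form a relatively closed subset of the open set $(0,\infty)\times(0,1)\times(\mathbb R^n\setminus D)$. This subset is $\sigma$-compact, so $B_0$ is $F_\sigma$.

For integers $N\ge1$, with the convention $\min\emptyset=\infty$, define
$$
\begin{aligned}
v_N(c)&=\min\{P_c^U(x):x\in\operatorname{argmin}P_c^L,\ \|x\|\le N\},\\
\tilde v_N(c)&=\min\{P_c^U(x):x\in\operatorname{argmin}P_c^L,\ \|x\|\le N,\ p(x)\ge1/N\}.
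\end{aligned}
$$
The relation $x\in\operatorname{argmin}P_c^L$ is closed in $(c,x)$, and $x$ is restricted to a compact set. Hence these functions are lower semicontinuous on $(0,\infty)$. Moreover, $c\in B_L$ if and only if there is $N$ such that $\tilde v_N(c)\le N$ and $\tilde v_N(c)\le v_M(c)$ for all $M$. This means that
$$
B_L=\bigcup_N\Big(\{\tilde v_N\le N\}\cap\bigcap_M\bigcap_{r\in\mathbb Q}\big(\{\tilde v_N\le r\}\cup\{v_M>r\}\big)\Big).
$$
The union of a closed and an open set is $G_\delta$, so $B_L$ is $G_{\delta\sigma}$. The same argument applies to $B_U$, and (a) follows from (1).

(b) Let $x_0$ be a Slater point and $h=(h_j)_{j\in J}$. The map $u\mapsto h(x_0+u)$ is linear and has a linear right inverse on its range. For $x\notin D$, the vector $h(x)/p(x)$ lies in this range and has $l_1$ norm at most $1$. Hence there is $\varepsilon>0$, independent of $x$, such that for every $x\notin D$ some $u$ satisfies
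$$
\|u\|\le1,\qquad h(x_0+u)=-\varepsilon h(x)/p(x),\qquad g_i(x_0+u)\le-\varepsilon,\quad i\in I.
$$
Since $g_i(x)\le p(x)$, the point
$$
y=\frac{\varepsilon x+p(x)(x_0+u)}{\varepsilon+p(x)}
$$
is feasible. Let $\beta$ be the maximum of $f^U$ on the closed unit ball centered at $x_0$. Convexity gives $(\varepsilon+p(x))f^*(y)\le\varepsilon f^*(x)+\beta p(x)$, that is,
$$
f^*(y)\le f^*(x)+\frac{\beta-f^*(y)}{\varepsilon}\,p(x).\tag{3}
$$
If $\inf_Df^*$ is finite and $c>(\beta-\inf_Df^*)/\varepsilon$, then (3) yields $P_c^*(y)<P_c^*(x)$. So no infeasible point minimizes $P_c^*$. If $\inf_Df^*=-\infty$, then $P_c^*$ has no minimizer at all. Therefore $B_L$ and $B_U$ are bounded. For large $c_0$, we obtain $E(P)\cap(c_0,\infty)=(T(P)\cap(c_0,\infty))\setminus B_0$, which is $G_\delta$.

(c) Both infima are now finite. By (3), for all large $c$ and every $x\notin D$, there is $y\in D$ with $f(y)<_{LU}P_c(x)$. Hence $c\notin B(P)$. Also, a point that is dominated in $(P_c)$ is dominated by a feasible point, so $c\in T(P)$. $\square$

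The converse requires two auxiliary results. The first one prescribes where an infimum over an additional variable is attained. Its series of smooth functions is modeled on the construction of Azagra and Ferrera [16] for closed convex sets. The set prescribed here need be neither closed nor convex. For $A\subset\mathbb R^k\times\mathbb R$, we call $A_s=\{w:(s,w)\in A\}$ a *section* of $A$.

**Proposition 3.1** *Let $A\subset\mathbb R^k\times\mathbb R$ be $\sigma$-compact, with convex (possibly empty) sections. Then there is a $C^\infty$ function $H:\mathbb R^k\times\mathbb R\times\mathbb R\to[0,\infty)$ such that:*

*(H1) $H(s,w,z)+\frac12\|s\|^2$ is convex in $(s,w,z)$;*

*(H2) $H(s,w,z)\to0$ as $z\to\infty$, for every $(s,w)$;*

*(H3) $H(s,w,\cdot)$ has a zero if and only if $(s,w)\in A$.*

*Proof* We may assume that $A$ is not the whole space. Write $A=\bigcup_{j\ge1}K_j$ with $K_j$ compact, and put
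$$
Z=\{(s,w,j+w^2):j\ge1,\ (s,w)\in K_j\}.
$$
Fix $(s_0,w_0)\notin A$ and $z_0\in\mathbb R$. Since $A_{s_0}$ is convex, there is $\tau\in\{-1,1\}$ such that $\tau(w-w_0)<0$ on $A_{s_0}$. For $\alpha\ge0$, let
$$
v_\alpha(s,w,z)=z_0+1-z+\alpha\tau(w-w_0),\qquad Z_\alpha=Z\cap\{v_\alpha\ge0\}.
$$
The function $\alpha\tau(w-w_0)-w^2$ is bounded above. Hence only finitely many $j$ contribute to $Z_\alpha$, and $Z_\alpha$ is compact.

On the compact set $Z_0\cap\{s=s_0\}$, the function $\tau(w-w_0)$ is negative. So we can fix $\alpha$ large enough that $v_\alpha<0$ on this set. At the remaining points of $Z\cap\{s=s_0\}$, we have $v_\alpha\le v_0<0$. Thus $s\ne s_0$ throughout the compact set $Z_\alpha$. For large $M>0$, the function
$$
u=v_\alpha-M\|s-s_0\|^2
$$
is therefore nonpositive on $Z$, while $u(s_0,w_0,z_0)=1$.

By the Lindelöf property, there is a sequence $u_1,u_2,\dots$ of such functions, with constants $M_1,M_2,\dots$, for which the open sets $\{u_i>0\}$ cover $(\mathbb R^{k+1}\setminus A)\times\mathbb R$. Choose $\varepsilon_i>0$ so small that $2\varepsilon_iM_i\le2^{-i}$ and that all partial derivatives of $\varepsilon_i\theta(u_i)$ of orders $0,\dots,i$ are bounded by $2^{-i}$ on the ball of radius $i$ about the origin. Then
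$$
H=\sum_{i\ge1}\varepsilon_i\,\theta(u_i)
$$
is nonnegative and of class $C^\infty$. It vanishes on $Z$ and is positive whenever $(s,w)\notin A$, which gives (H3). For fixed $(s,w)$, each term is nonincreasing in $z$ and vanishes for large $z$. Dominated convergence gives (H2).

Finally, let $\Pi$ be the Hessian of $\frac12\|s\|^2$ as a function of $(s,w,z)$. By (2),
$$
\nabla^2(\theta\circ u_i)=\theta''(u_i)\nabla u_i\nabla u_i^{T}-2M_i\theta'(u_i)\Pi\succeq-2M_i\Pi .
$$
Summation gives $\nabla^2H\succeq-\Pi$, which is (H1). $\square$

**Proposition 3.2** *Let $\Omega\subset\mathbb R^k$ be open and let $G\subset\Omega$ be $G_{\delta\sigma}$. Then there is a $\sigma$-compact set $A\subset\Omega\times[-1,0]$ with convex sections such that $A_s$ has a largest element if and only if $s\in G$.*

*Proof* Write $G$ as an increasing union of $G_\delta$ sets $G_N$, $N\ge1$, and write $\Omega\setminus G_N=\bigcup_{j\ge1}K_{N,j}$ with $K_{N,j}$ compact. For $s\in\Omega$, put
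$$
a_N(s)=\max\big(\{0\}\cup\{2^{-N-j}:s\in K_{N,j}\}\big),\qquad b_N=a_1+\dots+a_N\le1 .
$$
For $r>0$, the set $\{a_N\ge r\}$ is a finite union of compact sets. Hence $a_N$ and $b_N$ are upper semicontinuous, and
$$
A=\bigcup_N\{(s,w):s\in\Omega,\ -1\le w\le b_N(s)-1\}
$$
is $\sigma$-compact. Its sections are intervals. For $s\in\Omega$, the section $A_s$ has a largest element exactly when $a_N(s)=0$ for all large $N$. Since $a_N(s)=0$ is equivalent to $s\in G_N$, this happens exactly when $s\in G$. $\square$

We now show that Theorem 3.1 lists all the restrictions.

**Theorem 3.2** *Let $E\subset(0,\infty)$ be $F_{\sigma\delta}$. There is a solvable convex problem $(P)$ in $\mathbb R^3$, with $f^L,f^U\in C^\infty$ and one constraint $g(x_1)\le0$, such that $E(P)=E$. Each of its LU-optimal solutions is a Karush-Kuhn-Tucker point with $\lambda^L=\lambda^U=\frac12$ and $\mu=0$. One can take:*

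*(a) $g(x_1)=\frac12x_1^2$ and $f^L\ge0$, for every such $E$;*

*(b) $g(x_1)=x_1$, if $E\cap(c_0,\infty)$ is $G_\delta$ for some $c_0>0$;*

*(c) $g(x_1)=x_1$ and $f^L\ge0$, if $E$ contains a half-line.*

*Proof* Put $C=(0,\infty)\setminus E$, which is a $G_{\delta\sigma}$ set. Multiplying $f$ by $a>0$ multiplies $E(P)$ by $a$. We may therefore assume that $C\cap[1,\infty)$ is $F_\sigma$ in case (b) and empty in case (c). We write $x=(s,w,z)$.

*Step 1: two functions in the plane.* In cases (a) and (c), put $\ell(w)=\frac12(w-1)^2$, $\rho=0$ and $Q=0$. In case (b), put
$$
\ell(w)=-w,\qquad \rho(w)=\frac{\theta(w)}{\theta'(1)},\qquad Q(s,w)=\sum_{j\ge1}2^{-j}\theta(w-2^js-4^j).
$$
This sum is locally finite. Thus $Q$ is smooth and convex, its partial derivative $Q_w$ lies in $[0,1)$, and $Q$ and $\nabla Q$ vanish for $s\ge0$, $w\le1$. In all cases, define
$$
\begin{aligned}
\varphi^L(s,w)&=\tfrac12(s+1)^2+\ell(w)+Q(s,w),\\
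\varphi^U(s,w)&=\tfrac12(s-1)^2+5+\theta(2s+\ell(w)-4)+\rho(w)+Q(s,w).
\end{aligned}
$$
Both functions $\varphi^*-\frac12s^2$ are smooth and convex. The last inequality in (2) gives $\varphi^U-\varphi^L\ge\rho\ge0$. In cases (a) and (c), $\varphi^L\ge0$.

At every point where we compute gradients below, $2s+\ell(w)<4$, so the term $\theta(2s+\ell(w)-4)$ does not contribute. First,
$$
\nabla\varphi^L(0,1)+\nabla\varphi^U(0,1)=0.\tag{4}
$$
Second, on the rectangle $(0,1)\times[-1,0]$,
$$
\nabla\varphi^L=(s+1,\ell'(w)),\qquad \nabla\varphi^U=(s-1,0),\qquad \ell'(w)<0.\tag{5}
$$

Put $\psi_c^*(s,w)=\varphi^*(s,w)+cg^+(s)$. For $s>0$, $c>0$ and $\lambda\in[0,1]$, consider the equation
$$
\lambda\nabla\psi_c^L(s,w)+(1-\lambda)\nabla\psi_c^U(s,w)=0.\tag{6}
$$
By (5), on the rectangle it is equivalent to
$$
\lambda=0,\qquad c=\chi(s):=\frac{1-s}{g'(s)}.\tag{7}
$$
The function $\chi$ maps $(0,1)$ homeomorphically onto $(0,\infty)$ in case (a), and onto $(0,1)$ in cases (b) and (c).

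In case (b), we also use the curve $\gamma(s)=(s,1/(2-s))$, $1\le s<2$. On this curve,
$$
\nabla\varphi^L=(s+1+Q_s,\ Q_w-1),\qquad \nabla\varphi^U=(s-1+Q_s,\ Q_w+\rho'),\qquad \rho'>0 .
$$
Hence, at $\gamma(s)$, equation (6) is equivalent to
$$
\lambda=\lambda(s):=\frac{Q_w+\rho'}{1+\rho'}\in(0,1),\qquad c=\kappa(s):=1-s-2\lambda(s)-Q_s(\gamma(s)).\tag{8}
$$
The function $\kappa$ is continuous and $\kappa(1)=-1$. Moreover,
$$
-Q_s(\gamma(s))=\sum_{j\ge1}\theta'\Big(\frac1{2-s}-2^js-4^j\Big)\to\infty\qquad\text{as } s\uparrow2,
$$
since each term is nonnegative and tends to $1$. Thus $\kappa$ takes every positive value.

*Step 2: the problem.* Let $A^1\subset(0,1)\times[-1,0]$ be given by Proposition 3.2 for $G=\chi^{-1}(C)$. In case (b), let
$$
A^2=\{\gamma(s):1\le s<2,\ \kappa(s)\in C\cap[1,\infty)\},
$$
and in the other cases let $A^2=\emptyset$. The set $A=\{(0,1)\}\cup A^1\cup A^2$ is $\sigma$-compact. Its three parts lie over disjoint sets of values of $s$, so its sections are convex. Take $H$ from Proposition 3.1 and put
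$$
f^*(s,w,z)=\varphi^*(s,w)+H(s,w,z).
$$
These functions are smooth, they are convex by (H1), and $f^L\le f^U$. Also, $P_c^*=\psi_c^*+H$.

If $H(x)>0$, then by (H2) both endpoints can be strictly decreased by changing only $z$. Hence every LU-optimal solution of $(P)$ or of $(P_c)$ satisfies
$$
H(x)=0\qquad\text{and}\qquad(s,w)\in A.\tag{9}
$$
The only point of $A$ with $g(s)\le0$ is $(0,1)$. So $\operatorname{Sol}(P)$ is contained in the set $X=\{(0,1,z):H(0,1,z)=0\}$, which is nonempty by (H3). By (4), every point of $X$ minimizes $f^L+f^U$ on $\mathbb R^3$. Being feasible, it also minimizes $P_c^L+P_c^U$ for every $c>0$. Thus $\operatorname{Sol}(P)=X$, the assertion on multipliers holds, and $T(P)=(0,\infty)$. By (1), it remains to prove that $B(P)=C$.

*Step 3: $B(P)\subset C$.* Let $x=(s,w,z)\in\operatorname{Sol}(P_c)$ be infeasible. By (9), $H(x)=0$ and $(s,w)\in A^1\cup A^2$. No point $(s',w')$ strictly improves both $\psi_c^L$ and $\psi_c^U$, for then $(s',w',z')$ would dominate $x$ for large $z'$, by (H2). So Lemma 2.1 gives (6) for some $\lambda\in[0,1]$.

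If $(s,w)\in A^2$, then $c=\kappa(s)\in C$ by (8). If $(s,w)\in A^1$, then $c=\chi(s)$ by (7). In this case, suppose that $A^1_s$ contains some $w'>w$, and choose $z'$ with $H(s,w',z')=0$. By (5), the point $(s,w',z')$ has the same value of $P_c^U$ as $x$ and a smaller value of $P_c^L$, which is impossible. Thus $w=\max A_s^1$. Hence $s\in G$ and $c\in C$.

*Step 4: $C\subset B(P)$.* Let $c\in C$, and suppose first that $c=\chi(s)$ for some $s\in(0,1)$. Then $s\in G$, so $w=\max A^1_s$ exists. Choose $z$ such that $H$ vanishes at the infeasible point $x=(s,w,z)$.

Let $y=(s',w',z')$ satisfy $P_c(y)\le_{LU}P_c(x)$. By (7), $\nabla\psi_c^U(s,w)=0$. Since $\psi_c^U$ remains convex after half the square of its first variable is subtracted, we get
$$
P_c^U(y)\ge P_c^U(x)+\tfrac12(s'-s)^2+H(y).
$$
It follows that $s'=s$ and $H(y)=0$. Hence $w'\in A^1_s$ and $w'\le w$. By (5), $P_c^L(y)\ge P_c^L(x)$. Therefore $P_c(y)=P_c(x)$, which proves that $x\in\operatorname{Sol}(P_c)$.

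If $c$ is not in the range of $\chi$, then we are in case (b) and $c\ge1$. Choose $s$ with $\kappa(s)=c$. Then $\gamma(s)\in A^2$, so $H$ vanishes at some infeasible point $x=(\gamma(s),z)$. By (8), $x$ minimizes $\lambda(s)P_c^L+(1-\lambda(s))P_c^U$ with $0<\lambda(s)<1$. Hence $x\in\operatorname{Sol}(P_c)$. $\square$

Adding variables on which no function depends does not change $E(P)$. Theorems 3.1 and 3.2 therefore give our main result.

**Corollary 3.1** *Fix $n\ge3$ and $E\subset(0,\infty)$.*

*(a) $E=E(P)$ for some solvable convex problem in $\mathbb R^n$ if and only if $E$ is $F_{\sigma\delta}$.*

*(b) $E=E(P)$ for some such problem satisfying Slater's condition if and only if $E$ is $F_{\sigma\delta}$ and $E\cap(c_0,\infty)$ is $G_\delta$ for some $c_0>0$.*

*(c) $E=E(P)$ for some such problem satisfying Slater's condition and $\inf_Df^L>-\infty$ if and only if $E$ is $F_{\sigma\delta}$ and contains a half-line.*

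**Remark 3.1** The problems in Theorem 3.2(b) are convex and satisfy Slater's condition. All their LU-optimal solutions are Karush-Kuhn-Tucker points and solve every penalized problem, in agreement with [12, Theorem 3.1]. Nevertheless, $E(P)$ can be $\emptyset$ or $\{1\}$. Thus Theorem 3.2 and Corollary 3.2 of [12] do not hold as stated. Their proof assumes that an LU-optimal solution of $(P_c)$ remains LU-optimal for all larger parameters. This is true for feasible points but can fail for infeasible ones.

**Remark 3.2** Call a feasible point *weakly LU-optimal* if no feasible point strictly improves both endpoints. If exactness is defined by weak solutions, the sets of exact parameters of convex problems are exactly the $G_\delta$ subsets of $(0,\infty)$. Indeed, (1) and the monotonicity of $T(P)$ remain valid, and the argument for $B_0$, with $\lambda\in[0,1]$, shows that $B(P)$ is $F_\sigma$.

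Conversely, let $C\subset(0,\infty)$ be $F_\sigma$, and use the functions of case (b) with $A=\{(0,1)\}\cup\{\gamma(s):\kappa(s)\in C\}$. Conditions (9) and (6) were derived from strict improvements of both endpoints, so they hold for weak solutions. The same proof then gives $T(P)=(0,\infty)$ and $B(P)=C$.

Next, we show that the number of variables, the unboundedness of the solution set and, for affine constraints, the lack of analyticity in Theorem 3.2 cannot be avoided.

**Theorem 3.3** *Let $(P)$ be convex and solvable. Then $E(P)$ is empty or a half-line in each of the following cases:*

*(i) $\operatorname{Sol}(P)$ is bounded;*

*(ii) $n\le2$;*

*(iii) $f^L$ and $f^U$ are real analytic and all $g_i$ are affine.*

*Proof* Let $c\in E(P)$ and $c'>c$. Then $c'\in T(P)$. By (1), it suffices to derive a contradiction from the existence of a point $x\in\operatorname{Sol}(P_{c'})\setminus D$.

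Fix $\bar x\in\operatorname{Sol}(P)$, and consider the closed convex sets $\Lambda(y)=\{y':P_c(y')\le_{LU}P_c(y)\}$. Since $\bar x\in\operatorname{Sol}(P_c)$, the function $P_c$ is constant on $\Lambda(\bar x)$. Hence
$$
\Lambda(\bar x)\subset\operatorname{Sol}(P_c)=\operatorname{Sol}(P),\qquad\text{and } f^L,\ f^U,\ p\text{ are constant on }\Lambda(\bar x).\tag{10}
$$
Moreover,
$$
P_c^L+P_c^U\text{ has no minimizer on }\Lambda(x).\tag{11}
$$
Indeed, a minimizer $y$ would belong to $\operatorname{Sol}(P_c)\subset D$, and then $P_{c'}(y)=P_c(y)\le_{LU}P_c(x)<_{LU}P_{c'}(x)$.

By (11), $\Lambda(x)$ is unbounded, so it contains a ray with some direction $d\ne0$. By Lemma 2.2, $\bar x+td\in\Lambda(\bar x)$ for all $t\ge0$. In case (i), this contradicts (10).

In case (ii), we may assume that $n=2$. Choose affine coordinates $(s,z)$ with $\bar x=(0,0)$ and $d=(0,1)$. By (10) and Lemma 2.2, $f^L$, $f^U$ and $p$ are nonincreasing in $z$. Denote their limits as $z\to\infty$ by $F^L(s)$, $F^U(s)$ and $\pi(s)$. These limits are finite, because $p\ge0$ and $f^*(s,z)\ge2f^*(\bar x)-f^*(-s,0)$ for $z\ge0$. They are convex functions of $s$.

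Write $x=(s_0,z_0)$. Since $x\in\operatorname{Sol}(P_{c'})$, none of $f^L$, $f^U$, $p$ decreases along the ray $x+td$, $t\ge0$. In particular, $\pi(s_0)=p(x)>0=\pi(0)$, and we may assume that $s_0>0$. The convex functions $\Psi^*=F^*+c\pi$ satisfy $\Psi^*(s)\le P_c^*(s,z)$, with equality at $\bar x$ and at $x$.

Since $\bar x$ does not dominate $x$ in $(P_{c'})$, there is $a\in\{L,U\}$ with $P_{c'}^a(x)\le P_{c'}^a(\bar x)$. Hence $\Psi^a(s_0)<\Psi^a(0)$. Since $x$ does not dominate $\bar x$ in $(P_c)$, the other index $b$ satisfies $\Psi^b(s_0)>\Psi^b(0)$.

As $x\notin\operatorname{Sol}(P_c)$, some $y=(s,z)$ satisfies $P_c(y)<_{LU}P_c(x)$. Then $\Psi^*(s)\le\Psi^*(s_0)$ for both indices, with at least one strict inequality, so $s\ne s_0$. Convexity of $\Psi^a$ excludes $s\le0$, and convexity of $\Psi^b$ excludes $s>s_0$. Thus $0<s<s_0$, and $\pi(s)\le(s/s_0)\pi(s_0)<p(x)$. After increasing $z$, we have both $P_c(y)<_{LU}P_c(x)$ and $p(y)<p(x)$. Hence $P_{c'}(y)<_{LU}P_{c'}(x)$, a contradiction.

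In case (iii), let $V$ be the subspace of vectors $v$ such that $f(y+tv)=f(y)$ for all $y$ and $t$. Put
$$
\tilde p(y)=\min_{v\in V}p(y+v),\qquad \tilde P=[f^L+c\tilde p,\ f^U+c\tilde p].
$$
The minimum is attained because $p$ is polyhedral and nonnegative, and $\tilde p$ is finite and convex. The closed convex set $\tilde\Lambda=\{y\in V^\perp:\tilde P(y)\le_{LU}P_c(x)\}$ is the orthogonal projection of $\Lambda(x)$ onto $V^\perp$.

Suppose that $\tilde\Lambda$ contains a ray with direction $e\in V^\perp\setminus\{0\}$. By Lemma 2.2, $\tilde P(\bar x+e)\le_{LU}\tilde P(\bar x)=P_c(\bar x)$. So $\bar x+e+v\in\Lambda(\bar x)$ for some $v\in V$. By (10), $f$ is constant on the segment from $\bar x$ to this point. By analyticity, it is constant on the whole line through this segment. Lemma 2.2, applied to $\pm(e+v)$, gives $e+v\in V$, which is impossible.

Therefore $\tilde\Lambda$ is compact, and $\tilde P^L+\tilde P^U$ has a minimizer $\tilde y$ on it. A point $y\in\tilde y+V$ with $p(y)=\tilde p(\tilde y)$ then minimizes $P_c^L+P_c^U$ on $\Lambda(x)$. This contradicts (11). $\square$

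We turn to the problem $(VP)$ of minimizing two interval-valued functions $f_1,f_2$ over $D$. A point $\bar x\in D$ solves $(VP)$ if no $x\in D$ satisfies $f_i(x)\le_{LU}f_i(\bar x)$ for $i=1,2$, with $<_{LU}$ for some $i$. The penalized problem $(VP_c)$ is obtained by adding $cp$ to all endpoints. Convexity, solvability and the sets $E$, $T$, $B$ are defined as before. Again (1) holds, and $T(VP)$ is empty or a half-line.

**Theorem 3.4** *A set $E\subset(0,\infty)$ equals $E(VP)$ for some solvable convex problem $(VP)$ if and only if it is coanalytic. Four variables, $C^\infty$ objectives and the constraint $\frac12x_1^2\le0$ suffice. If $E$ contains a half-line, the constraint can be taken to be $x_1\le0$. In particular, $E(VP)$ need not be Borel, even under Slater's condition.*

*Proof* The pairs $(c,x)$ for which $x$ does not solve $(VP_c)$ form the projection of a $\sigma$-compact set. So the pairs for which $x$ is an infeasible solution form a Borel set. Hence $B(VP)$ is analytic and $E(VP)$ is coanalytic.

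Conversely, let $C=(0,\infty)\setminus E$ be analytic. Take $g$, $\varphi^L$, $\varphi^U$ and $\chi$ from case (a) of Theorem 3.2. If $E$ contains a half-line, rescale so that $C\subset(0,1)$ and take them from case (c) instead. In both cases, $C$ lies in the range of $\chi$. Choose a $G_\delta$ set $G\subset(0,1)^2$ whose projection onto the first coordinate is $\chi^{-1}(C)$.

Write $x=(s,t,w,z)$. Let $A^1\subset(0,1)^2\times[-1,0]$ be given by Proposition 3.2 for $G$. Let $H$ be given by Proposition 3.1, with $k=2$, for $A=A^1\cup\{(0,\frac14,1)\}$. Define
$$
\varphi_1=\varphi^L+\tfrac12t^2,\qquad \varphi_2=\varphi^U+\tfrac12t^2,\qquad \varphi_3=\varphi^U+\tfrac12(t-1)^2,
$$
$$
f_1=[\varphi_1+H,\ \varphi_2+H],\qquad f_2=[\varphi_3+H,\ \varphi_3+H+1].
$$
All endpoints are smooth, and they are convex by (H1). As in (9), every solution of $(VP)$ or $(VP_c)$ has $H(x)=0$ and $(s,t,w)\in A$. The gradient of $2\varphi_1+\varphi_2+\varphi_3$ vanishes at $(0,\frac14,1)$. Hence the solutions of $(VP)$ are exactly the zeros of $H$ above this point, and $T(VP)=(0,\infty)$.

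Let $x$ be an infeasible solution of $(VP_c)$. As in Step 3, the point $(s,t,w)\in A^1$ minimizes a convex combination of the three functions $\varphi_i+cg^+$. By (5), differentiation in $w$ shows that the weight of the first function is zero. Differentiation in $s$ then gives $c=\chi(s)$. Increasing $w$ within $A^1_{(s,t)}$ decreases $\varphi_1$ and leaves $\varphi_2$ and $\varphi_3$ unchanged. By (H3), $w$ must therefore be the largest element of this section. Thus $(s,t)\in G$ and $c\in C$.

Now let $c\in C$. Choose $(s_0,t_0)\in G$ with $\chi(s_0)=c$, put $w_0=\max A^1_{(s_0,t_0)}$, and choose a zero $x=(s_0,t_0,w_0,z_0)$ of $H$. The function $\psi=(1-t_0)\varphi_2+t_0\varphi_3+cg^+$ has zero gradient at $(s_0,t_0,w_0)$, and $\psi-\frac12(s^2+t^2)$ is convex. Hence
$$
\psi(s,t,w)\ge\psi(s_0,t_0,w_0)+\tfrac12(s-s_0)^2+\tfrac12(t-t_0)^2 .
$$
A point that is at least as good as $x$ in all penalized endpoints must thus have $(s,t)=(s_0,t_0)$ and $H=0$. Its coordinate $w$ lies in $A^1_{(s_0,t_0)}$, and comparison of $\varphi_1$ gives $w=w_0$. So it has the same values as $x$. Hence $x$ is an infeasible solution of $(VP_c)$, and $B(VP)=C$.

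For the last assertion, take an analytic set $C\subset(0,1)$ that is not Borel. $\square$

We close with two examples. The first shows that increasing the penalty parameter can destroy exactness for elementary data.

**Example 3.1** Let $H(x)=\sqrt{(x_1-x_2)^2+x_3^2}-x_3$, a function of the kind used in Duffin's classical example of a duality gap. Consider the convex problem
$$
(P1)\qquad \min\ \big[\,|x_2|+H(x),\ \max\{|x_2|,(x_1-2)^2\}+H(x)\,\big]\quad\text{s.t.}\quad x_1\le0 .
$$
We claim that $E(P1)=(0,2)\cup[4,\infty)$.

The function $H$ is nonnegative, tends to $0$ as $x_3\to\infty$, and vanishes exactly when $x_1=x_2$ and $x_3\ge0$. On $D$ we have $[0,4]\le_{LU}f(x)$, with equality exactly on $X=\{(0,0,x_3):x_3\ge0\}$. So $\operatorname{Sol}(P1)=X$. Since $X=\operatorname{argmin}P_c^L$ and $P_c^U$ is constant on $X$, we get $T(P1)=(0,\infty)$.

As in Step 3, an infeasible solution of the penalized problem has the form $(s,s,x_3)$ with $s>0$, and $(s,s)$ minimizes a convex combination of the functions $P_c^*-H$. The subdifferential condition at $(s,s)$ reads
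$$
\alpha(0,1)+(1-\alpha)(2s-4,0)+(c,0)=0
$$
for some $\alpha\in[0,1]$, where $\alpha=1$ if $s>(s-2)^2$. Thus $\alpha=0$, $c=4-2s$ and $s\le(s-2)^2$. As $c>0$, this gives $0<s\le1$ and $2\le c<4$.

Conversely, for $2\le c<4$, put $s=2-c/2$. Then
$$
P_c^U(x)\ge(x_1-2)^2+cx_1+H(x)\ge(s-2)^2+cs,
$$
with equality throughout exactly on the ray $\{(s,s,x_3):x_3\ge0\}$. Since $P_c^L$ is constant on this ray, its points are infeasible LU-optimal solutions of the penalized problem.

**Example 3.2** The prime numbers form a $G_\delta$ set, and so do the positive irrational numbers. By Theorem 3.2(b), each of these sets is $E(P)$ for a smooth convex problem with the single constraint $x_1\le0$.

The positive rational numbers form an $F_\sigma$ set, so they occur with the constraint $\frac12x_1^2\le0$. They never occur for a convex problem satisfying Slater's condition, because $\mathbb Q\cap(c_0,\infty)$ is not $G_\delta$, by Baire's theorem. In contrast, $(\mathbb Q\cap(0,1))\cup[1,\infty)$ occurs with a linear constraint and a nonnegative objective.

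## 4 Conclusions

We have determined the sets of parameters at which the $l_1$ penalty function of a solvable convex interval-valued problem can be exact. In three or more variables, they are the $F_{\sigma\delta}$ subsets of $(0,\infty)$. Slater's condition adds only the requirement that the set be $G_\delta$ beyond some point. Slater's condition together with a lower bound on the objective adds only the requirement that it contain a half-line. Thus convexity and bounded multipliers, as assumed in [12], keep the LU-optimal solutions optimal in the penalized problem, but they do not exclude infeasible solutions, even when a smaller parameter is exact.

Exactness does pass to all larger parameters for bounded solution sets, for at most two variables, and for analytic objectives with affine constraints. We have not determined which sets occur when the objective and nonlinear convex constraints are all real analytic, or whether four variables are necessary in Theorem 3.4.

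## References

1. Ishibuchi, H., Tanaka, H.: Multiobjective programming in optimization of the interval objective function. Eur. J. Oper. Res. **48**, 219–225 (1990)
2. Wu, H.C.: The Karush–Kuhn–Tucker optimality conditions in an optimization problem with interval-valued objective function. Eur. J. Oper. Res. **176**, 46–59 (2007)
3. Eremin, I.I.: The penalty method in convex programming. Cybern. Syst. Anal. **3**, 53–56 (1967)
4. Zangwill, W.I.: Nonlinear programming via penalty functions. Manag. Sci. **13**, 344–358 (1967)
5. Mangasarian, O.L.: Sufficiency of exact penalty minimization. SIAM J. Control Optim. **23**, 30–37 (1985)
6. Di Pillo, G., Grippo, L.: Exact penalty functions in constrained optimization. SIAM J. Control Optim. **27**, 1333–1360 (1989)
7. Dolgopolik, M.V.: A unifying theory of exactness of linear penalty functions. Optimization **65**, 1167–1202 (2016)
8. Jiao, L., Pham, T.S., Tuyen, N.V.: Exact penalty functions in optimization with unbounded constraint sets. arXiv:2507.03424 (2025)
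9. Huang, X.X., Yang, X.Q.: Nonlinear Lagrangian for multiobjective optimization and applications to duality and exact penalization. SIAM J. Optim. **13**, 675–692 (2002)
10. Ye, J.J.: The exact penalty principle. Nonlinear Anal. **75**, 1642–1654 (2012)
11. Jayswal, A., Banerjee, J.: An exact $l_1$ penalty approach for interval-valued programming problem. J. Oper. Res. Soc. China **4**, 461–481 (2016)
12. Antczak, T.: Exactness property of the exact absolute value penalty function method for solving convex nondifferentiable interval-valued optimization problems. J. Optim. Theory Appl. **176**, 205–224 (2018)
13. Khatri, J., Prasad, A.K.: Exact $l_1$ penalty function for nonsmooth multiobjective interval-valued problems. Kybernetika **60**, 652–681 (2024)
14. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
15. Kechris, A.S.: Classical Descriptive Set Theory. Springer, New York (1995)
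16. Azagra, D., Ferrera, J.: Every closed convex set is the set of minimizers of some $C^\infty$-smooth convex function. Proc. Am. Math. Soc. **130**, 3687–3692 (2002)
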